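# Scarf versus Gauss: Limits of Safe Approximation for Contextual Robust Inventory and Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contextual robust optimization (CRO) model for multiproduct inventory and pricing protects against an ellipsoid of regression parameters and a Wasserstein ball of residual distributions. We ask how conservative a polynomial-time lower bound on its optimal value must be. We compare the bound with the same model after multiplying the overage and underage costs by $\rho$ and the radius of the ellipsoid by $K$. Let $R(\tau,K)$ be the largest ratio of Scarf's mean-variance newsvendor cost to the newsvendor cost of a normal demand with $K$ times the standard deviation, at service level $1-\tau$. Under the exponential time hypothesis, no factor $\rho<R(\tau,K)$ is attainable, even for one product at a fixed price. Conversely, for $K>1$, a semidefinite relaxation attains every $\rho>R(\tau,K)$ for any number of products with joint pricing. This upper bound requires service levels in $[\tau,1-\tau]$ and a slack sign constraint on the price coefficients; our hard instances satisfy both conditions. In contrast, the existing affine recourse approximation needs $\rho K\ge\sqrt{N(J-1)}$ with $N$ products and $J$ covariates.

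## 1 Introduction

The paper *Managing Inventory and Pricing with Contextual Robust Optimization* (henceforth MIPCRO) studies a retailer who fits a linear demand model and trusts neither the fitted coefficients nor the fitted residuals. Its CRO model maximizes the worst-case expected profit over both. An enhanced affine recourse adaptation then gives a semidefinite program whose value is a lower bound on that of CRO. This bound is exact when both sources of uncertainty vanish. We study how far it can be improved when they do not.

The answer comes from a particular feature of CRO. The residuals are recomputed for each candidate parameter, and the parameter ellipsoid is shaped by the second moments of the same data. An adversary can therefore add any one-dimensional projection of the covariates to the demand scenarios, subject only to a variance budget. If all projections look normal, the retailer pays a normal newsvendor cost. If one projection looks like the two-point distribution of Scarf (1958), the retailer pays Scarf's cost. We show that an efficient algorithm can be forced to lose the ratio between these costs, and that it need not lose more.

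Our contributions are as follows.

1. **An example.** The affine recourse adaptation can overstate the cost of parameter uncertainty by a factor $\sqrt{N(J-1)}$ (Proposition 1).
2. **A lower bound.** Under the exponential time hypothesis (ETH), no polynomial-time safe approximation has a cost factor below an explicit constant $R(\tau,K)$ (Theorem 1). The constant exceeds one for every $K$, so no constant enlargement of the ellipsoid suffices by itself. It is unbounded as the service level approaches one.
3. **A matching algorithm.** When service levels lie in $[\tau,1-\tau]$ and the sign constraint on the price coefficients is slack, a polynomial-size semidefinite relaxation comes arbitrarily close to the pair $(R(\tau,K),K)$ (Theorem 2). The guarantee does not depend on the numbers of products, covariates, or samples.

**Related literature.** CRO builds on residual-based robust models (Kannan et al. 2024, Sim et al. 2025). Its inner problem maximizes a sum of maxima, for which Gorissen and den Hertog (2013) and Ardestani-Jaafari and Delage (2016) develop conservative reformulations. Measuring conservatism by enlarging the uncertainty set follows Ben-Tal and Nemirovski (2002).

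The closest tight result that we know concerns the $\ell_2\to\ell_1$ norm, which corresponds to symmetric costs and no offsets. Nesterov (1998) approximates this norm within $\sqrt{\pi/2}$, and Briët et al. (2017) prove that doing better is NP-hard. That constant is our $R(1/2,1)$. Asymmetric costs and safety stocks make the tails of the projections matter. For tail-sensitive quantities, Barak et al. (2012) derive ETH-hardness of the $\ell_2\to\ell_4$ norm from Harrow and Montanaro (2013), and Hopkins and Li (2019) prove hardness of certifying resilience under small-set expansion hypotheses. Neither result determines a tight constant for newsvendor costs.

We borrow the starting point of our reduction from Barak et al. (2012). We combine it with the principle that Gaussian polynomials with small tensor flattenings are nearly normal (Nualart and Peccati 2005, De and Servedio 2014). Our algorithm uses a lifting in the style of Sherali and Adams (1990). Its analysis combines Gaussian rounding with the conditioning and reweighting ideas of Barak et al. (2011), Raghavendra and Tan (2012), and Barak et al. (2017).

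**Notation.** We write $[S]=\{1,\dots,S\}$ and $t^+=\max\{t,0\}$. The type-1 Wasserstein distance is $d(\cdot,\cdot)$, and $\tilde\omega$ is a standard normal variable. Unmarked norms are Euclidean. All proofs are in Appendix A.

## 2 The CRO Model and Its Safe Approximations

In this section, we recall the model as it appears in the online appendix of MIPCRO and define our measure of conservatism. We then apply the measure to the affine recourse adaptation.

### 2.1 The Model

The data consist of covariates $\hat u_s\in\mathbb R^J$, prices $\hat p_s\in\mathbb R^N$, and demands $\hat v_s\in\mathbb R^N$ for $s\in[S]$. Put $x_s=(\hat u_s,\hat p_s)$, and assume that $\Sigma=S^{-1}\sum_s x_sx_s^\top$ is positive definite. At the current covariate $u$ and price $p$, demand is $v=\Lambda x+\epsilon$, where $x=(u,p)$ and $\Lambda=(A,B)$.

Let $\Omega$ be the set of parameters whose price block $B$ is symmetric and negative semidefinite, and let $\hat\Lambda$ be the least squares estimate over $\Omega$. For $\gamma>0$, the parameter uncertainty set is
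$$\mathcal W(\gamma)=\{\Lambda\in\Omega\mid\|\Lambda-\hat\Lambda\|_\Sigma\le\gamma\},\qquad \|\Delta\|_\Sigma^2=\operatorname{tr}(\Delta\Sigma\Delta^\top).$$
The ambiguity set $\mathcal F(\Lambda,\theta)$ contains the distributions on $\mathbb R^N$ within Wasserstein distance $\theta$ of the empirical distribution of $\hat v_s-\Lambda x_s$. The ground norm $\|\cdot\|_{\rm W}$ may be the $\ell_1$, $\ell_2$, or $\ell_\infty$ norm.

The retailer chooses prices and order quantities $(p,q)$ from a polytope $\mathcal P\times\mathcal Q$. With ordering costs $c$ and emergency costs $g>c>0$, the profit is $\pi(v,p,q)=p^\top v-g^\top(v-q)^+-c^\top q$. The model is
$$Z(\gamma,\theta)=\max_{(p,q)\in\mathcal P\times\mathcal Q}\ \inf_{\Lambda\in\mathcal W(\gamma),\,\mathbb P\in\mathcal F(\Lambda,\theta)}\mathbb E_{\mathbb P}[\pi(\Lambda x+\tilde\epsilon,p,q)].\tag{CRO}$$
All inputs, including $\hat\Lambda$, are rational.

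### 2.2 Measuring Conservatism

Let $\tau_n=c_n/g_n$, so that $1-\tau_n$ is the newsvendor service level of product $n$. Let $\psi_\tau(t)=t^+-\tau t$. For $\rho\ge1$, define
$$\pi_\rho(v,p,q)=(p-c)^\top v-\rho\sum_{n\in[N]}g_n\psi_{\tau_n}(v_n-q_n).$$
Then $\pi_1=\pi$, and $\rho$ multiplies the overage and underage costs. With the demand scenarios $v_s(\Lambda,p)=\hat v_s+\Lambda(x-x_s)$, put
$$Z_\rho(\gamma,\theta)=\max_{(p,q)\in\mathcal P\times\mathcal Q}\Big\{\min_{\Lambda\in\mathcal W(\gamma)}\frac1S\sum_{s\in[S]}\pi_\rho(v_s(\Lambda,p),p,q)-\theta\operatorname{Lip}(p)\Big\}.\tag{1}$$
Here, $\operatorname{Lip}(p)$ is the dual norm of the vector $(\max\{|p_n|,|p_n-g_n|\})_{n\in[N]}$. It is the Lipschitz modulus of $\pi$ in $v$, and it is convex in $p$.

For a convex Lipschitz loss on $\mathbb R^N$, the worst-case expectation over a type-1 Wasserstein ball is the empirical expectation plus the radius times the Lipschitz modulus (theorem 6.3 of Mohajerin Esfahani and Kuhn 2018). Hence $Z_1=Z$.

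**Definition 1.** *For $\rho,K\ge1$, a $(\rho,K)$-approximation is an algorithm that, given an instance and a rational tolerance $\zeta>0$, returns a number $V$ with*
$$Z_\rho(K\gamma,\theta)-\zeta\ \le\ V\ \le\ Z(\gamma,\theta).$$

The right inequality says that $V$ is safe, and the left inequality limits its conservatism. For a given $K$, we work with the following instances.

**Assumption 1.** *Every $\Lambda=(A,B)$ with $B$ symmetric and $\|\Lambda-\hat\Lambda\|_\Sigma\le2K\gamma$ satisfies $B\preceq0$.*

A sufficient condition is $\lambda_{\max}(\hat B)\le-2K\gamma/\sqrt{\lambda_{\min}(\Sigma)}$. It holds for all large samples if $\hat B$ converges to a negative definite matrix, $\gamma\to0$, and $\lambda_{\min}(\Sigma)$ stays away from zero.

### 2.3 The Affine Recourse Adaptation

The approximation in proposition 5 of MIPCRO maximizes $\theta\kappa+S^{-1}\sum_st_s-c^\top q$. Its variables are $(p,q)$, $\kappa\le0$, $t\in\mathbb R^S$, matrices $D_s$ with $\sum_sD_s=0$, and affine maps $y_s$. Its constraints are
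$$
\begin{aligned}
&t_s\le p^\top(\Lambda x+\epsilon)-g^\top y_s(\Lambda,\epsilon,\phi)-\kappa\phi+\operatorname{tr}(D_s^\top\Lambda),\\
&y_s(\Lambda,\epsilon,\phi)\ge(\Lambda x+\epsilon-q)^+,
\end{aligned}\tag{2}
$$
for all $s\in[S]$, $\Lambda\in\mathcal W(\gamma)$, and $(\epsilon,\phi)$ with $\|\epsilon-\hat v_s+\Lambda x_s\|_{\rm W}\le\phi$. MIPCRO uses a structured family of affine maps. We allow all affine maps, which can only improve the bound, and call the optimal value $\underline Z(\gamma,\theta)$.

**Proposition 1.** *For all $N\ge1$, $J\ge2$, and $K\ge1$, there is an instance satisfying Assumption 1, with all $\tau_n=1/2$, on which $\underline Z(\gamma,0)<Z_\rho(K\gamma,0)$ whenever $\rho K<\sqrt{N(J-1)}$.*

## 3 A Lower Bound for All Polynomial-Time Approximations

In this section, we define the constant $R(\tau,K)$ and show that, under ETH, no efficient safe approximation improves on it.

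For $z\ge0$, Scarf's loss function and the normal loss function are
$$\ell_{\rm S}(z)=\tfrac12\big(\sqrt{1+z^2}-z\big),\qquad\ell_{\rm G}(z)=\mathbb E[(\tilde\omega-z)^+].$$
For $\tau\in(0,1/2]$ and $K\ge1$, define
$$R(\tau,K)=\sup_{z\ge0}\ \frac{\tau z+\ell_{\rm S}(z)}{\tau z+K\ell_{\rm G}(z/K)}.\tag{3}$$
The numerator is the worst-case cost of a safety stock $z$ when demand has unit variance. The denominator is the cost of the same safety stock when demand is normal with standard deviation $K$.

**Proposition 2.** *The function $R$ has the following properties.*

*(i) $1<R(\tau,K)\le1+1/\tau$, and $R(\tau,K')\le\big(1+\frac{K-K'}{2\tau}\big)R(\tau,K)$ for $1\le K'\le K$.*

*(ii) $R(1/2,1)=\sqrt{\pi/2}$, and $R(\tau,K)\to\infty$ as $\tau\to0$ for fixed $K$.*

*(iii) For fixed $\tau$, we have $R(\tau,K)-1\sim1/(16\tau K^2\ln K)$ as $K\to\infty$.*

| Service level $1-\tau$ | 50% | 80% | 90% | 95% | 99% |
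|---|---|---|---|---|---|
| $R(\tau,1)$ | 1.25 | 1.44 | 1.71 | 2.17 | 4.88 |

Table 1. Approximate numerical values of (3) at $K=1$.

ETH asserts that 3-SAT on $n$ variables requires deterministic time $2^{\Omega(n)}$ (Impagliazzo and Paturi 2001).

**Theorem 1.** *Suppose ETH holds. Fix a rational $\tau\in(0,1/2]$, $K\ge1$, and $1\le\rho<R(\tau,K)$. Then CRO has no polynomial-time $(\rho,K)$-approximation. This remains true for single-product instances that satisfy Assumption 1 and have $c/g=\tau$ and $\mathcal P=\{p_0\}$, with any prescribed rational values of $g,p_0,\gamma>0$ and $\theta\ge0$.*

Taking $p_0=g$ shows that the theorem also covers the lost-sales model of MIPCRO.

The reduction starts from the best separable state problem. For a Hermitian matrix $0\preceq M\preceq I$ on $\mathbb C^n\otimes\mathbb C^n$, let $h(M)$ be the maximum of $\operatorname{tr}(M(\sigma_1\otimes\sigma_2))$ over positive semidefinite $\sigma_1,\sigma_2$ of unit trace. The maximum is attained at rank-one matrices.

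**Lemma 1 (Harrow and Montanaro 2013).** *Suppose ETH holds. For every fixed $\eta\in(0,1/2)$, no polynomial-time algorithm distinguishes $h(M)\ge1-\eta$ from $h(M)\le\eta$.*

This is their corollary 13 together with the soundness amplification in their lemmas 6 and 7 (arXiv numbering). They obtain $h(M)=1$ in the first case. The slack in our statement lets us round $M$ to rational entries.

The next lemma converts these instances into covariate data. Call $\xi_1,\dots,\xi_{S_0}\in\mathbb Q^{d_0}$ a *design* if $\sum_s\xi_s=0$ and $\Gamma=S_0^{-1}\sum_s\xi_s\xi_s^\top\succeq I/4$. A *standardized projection* is the empirical distribution of $w^\top\xi_s$ for some $w$ with $w^\top\Gamma w=1$.

**Lemma 2.** *Suppose ETH holds. Fix $\delta>0$ and a distribution $\nu$ with mean zero and variance one. No polynomial-time algorithm distinguishes between the following two kinds of designs:*

*(a) some standardized projection is within Wasserstein distance $\delta$ of $\nu$;*

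*(b) every standardized projection is within Wasserstein distance $\delta$ of $\mathcal N(0,1)$.*

To prove Theorem 1, we take $\nu$ to be Scarf's distribution. We then add samples that hold the optimal order at an unfavorable safety stock while contributing no mismatch cost themselves.

## 4 A Matching Semidefinite Approximation

In this section, we construct a safe approximation that attains the constant in Theorem 1 up to an arbitrarily small loss.

Parameterize the pairs $(A,B)$ with $B$ symmetric by a linear bijection $f\mapsto\Delta(f)$ with $\|\Delta(f)\|_\Sigma=\gamma\|f\|$. Under Assumption 1, $\mathcal W(r\gamma)=\{\hat\Lambda+\Delta(f)\mid\|f\|\le r\}$ for all $r\le2K$.

For $i=(s,n)\in[S]\times[N]$, put $\tau_i=\tau_n$, and define $a_i$, $b_i$, $m_0$, and $\lambda$ by
$$b_i+a_i^\top f=\frac{g_n}S\big(v_{s,n}(\hat\Lambda+\Delta(f),p)-q_n\big),\qquad m_0-\lambda^\top f=\frac1S\sum_s(p-c)^\top v_s(\hat\Lambda+\Delta(f),p).$$
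These quantities depend on $(p,q)$, and the dependence is affine for $a_i$ and $b_i$. Let
$$H_\rho(f)=\lambda^\top f+\rho\sum_i\psi_{\tau_i}(b_i+a_i^\top f),\qquad C_\rho(r)=\max_{\|f\|\le r}H_\rho(f).$$
Then (1) becomes
$$Z_\rho(r\gamma,\theta)=\max_{(p,q)\in\mathcal P\times\mathcal Q}\{m_0-C_\rho(r)-\theta\operatorname{Lip}(p)\}\qquad\forall r\le2K.\tag{4}$$

We relax $C_1(1)$ by tracking the moments of $f$ on small patterns of stockouts. A *pattern* $\alpha$ assigns values in $\{0,1\}$ to at most $k$ indices $i$, where $1$ represents a stockout. We write $|\alpha|$ for the number of assigned indices and $\alpha,i{\to}j$ for the extension that assigns $j$ to $i$. Define
$$
\begin{aligned}
\bar C_k=\max\quad&\lambda^\top y_\emptyset+\sum_i\big(b_i(t_{i\to1}-\tau_i)+a_i^\top(y_{i\to1}-\tau_iy_\emptyset)\big)\\
\text{s.t.}\quad&Y_\alpha=\begin{pmatrix}t_\alpha&y_\alpha^\top\\y_\alpha&X_\alpha\end{pmatrix}\succeq0,\quad\operatorname{tr}X_\alpha\le t_\alpha&&\forall|\alpha|\le k\\
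&Y_\alpha=Y_{\alpha,i\to0}+Y_{\alpha,i\to1}&&\forall|\alpha|<k,\ i\text{ unassigned in }\alpha\\
&t_\emptyset=1.
\end{aligned}\tag{5}
$$
Our approximation is
$$V_k=\max_{(p,q)\in\mathcal P\times\mathcal Q}\{m_0-\bar C_k-\theta\operatorname{Lip}(p)\}.\tag{6}$$

**Theorem 2.** *Fix $\tau\in(0,1/2]$, $K\ge1$, and $\delta\in(0,1]$. There is an integer $k$, polynomial in $K/(\tau\delta)$, such that every instance satisfying Assumption 1 with all $\tau_n\in[\tau,1-\tau]$ has*
$$Z_{(1+\delta)R(\tau,K)}\big((1+\delta)K\gamma,\theta\big)\ \le\ V_k\ \le\ Z(\gamma,\theta).$$
*Problem (6) is a concave maximization problem that can be solved to any given tolerance in polynomial time. Its objective at any $(p,q)$ is a lower bound on the worst-case expected profit of that decision.*

The two theorems meet.

**Corollary 1.** *Fix a rational $\tau\in(0,1/2]$, $K>1$, and $\rho\ge1$. Consider the instances satisfying Assumption 1 with all $\tau_n\in[\tau,1-\tau]$. A polynomial-time $(\rho,K)$-approximation exists if $\rho>R(\tau,K)$. Under ETH, none exists if $\rho<R(\tau,K)$.*

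## 5 Concluding Remarks

On the instances of Corollary 1, the dependence on dimension in Proposition 1 is avoidable. Under ETH, the dependence on the service level is not.

The level $k$ in our proof is very large, so Theorem 2 locates the limit of tractability but does not supply a practical method. Theorem 1 concerns certified profit bounds on worst-case data. It does not exclude better uncertified decisions, or better bounds under distributional assumptions on the covariates. We leave open the boundary $\rho=R(\tau,K)$, the upper bound with the radius exactly unchanged, and the upper bound when the sign constraint is active.

## Appendix A Proofs

**Proof of Proposition 1.** Let $S\ge J+N$ be a power of two. Taking nonconstant columns of a Sylvester–Hadamard matrix gives vectors $\xi_s=(\xi_s',\xi_s'')\in\{\pm1\}^{J-1}\times\{\pm1\}^N$ with empirical mean zero and identity covariance. Choose rational $\gamma>0$ and $\beta\ge2K\gamma$, and large positive vectors $p_0,v_0$. Set
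$$\hat u_s=(1,\xi_s'),\qquad\hat p_s=p_0+\xi_s'',\qquad\hat v_s=v_0-\beta\xi_s''.$$
Let $u=(1,0)$, $\mathcal P=\{p_0\}$, $\mathcal Q=[0,2v_0]$, $c_n=1$, and $g_n=2$.

The least squares fit is exact, with $\hat B=-\beta I$. Writing $(\Lambda-\hat\Lambda)x_s=w_0+W\xi_s$, we have
$$\|\Lambda-\hat\Lambda\|_\Sigma^2=\|w_0\|^2+\|W\|_{\rm F}^2,\qquad v_s(\Lambda,p_0)=v_0-W\xi_s.$$
In particular, Assumption 1 holds. Since $2\psi_{1/2}(t)=|t|$, the choice $q=v_0$ and Cauchy's inequality give
$$Z_\rho(K\gamma,0)\ge(p_0-c)^\top v_0-\rho K\gamma\sqrt N.$$

Now take any feasible solution of (2), and restrict it to $\phi=0$ and $\epsilon=\hat v_s-\Lambda x_s$. Then $y_s$ is an affine function of $\Lambda$ that dominates $(v_s(\Lambda,p_0)-q)^+$.

Fix $(s,n)$. Let $w_0=0$, and let $W$ vanish except for its $n$th row, which is $\pm\gamma(\xi_s',0)/\sqrt{J-1}$. Both signs give parameters in $\mathcal W(\gamma)$, with midpoint $\hat\Lambda$. They move $v_{s,n}$ by $\mp\gamma\sqrt{J-1}$. Averaging the two constraints yields
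$$2y_{s,n}(\hat\Lambda)\ge v_{0,n}-q_n+\gamma\sqrt{J-1}.$$
Evaluate the first constraint of (2) at $\hat\Lambda$ and average over $s$. The terms with $D_s$ cancel, leaving
$$\underline Z(\gamma,0)\le(p_0-c)^\top v_0-\gamma N\sqrt{J-1}.$$
Comparing the two bounds proves the claim. $\square$

**Proof of Proposition 2.** For (i), denote the denominator in (3) by $G_K(z)$. Since $\psi_\tau(t)\ge\tau|t|$,
$$G_K(z)=\mathbb E[\psi_\tau(K\tilde\omega-z)]\ge\tau\,\mathbb E|K\tilde\omega-z|\ge\tau\sqrt{2/\pi}.$$
Together with $\ell_{\rm S}\le1/2$, this gives $R\le1+1/\tau$. Also, $\ell_{\rm S}(z)\sim1/(4z)$ and $\ell_{\rm G}(z)=e^{-(1+o(1))z^2/2}$ as $z\to\infty$, so $R>1$.

The derivative of $G_K(z)$ in $K$ is the normal density at $z/K$, which is at most $1/\sqrt{2\pi}$. Hence $G_K\le(1+\frac{K-K'}{2\tau})G_{K'}$, proving the last claim of (i).

For (ii), the ratio at $(\tau,K)=(1/2,1)$ is $\sqrt{1+z^2}/\mathbb E|\tilde\omega-z|$. The function $\sqrt{\pi/2}\,\mathbb E|\tilde\omega-z|-\sqrt{1+z^2}$ vanishes at zero and has derivative
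$$\int_0^z\big(e^{-t^2/2}-(1+t^2)^{-3/2}\big)\,dt.$$
The integrand changes sign once, from positive to negative, and its total integral is $\sqrt{\pi/2}-1>0$. The derivative is therefore nonnegative, and $R(1/2,1)=\sqrt{\pi/2}$. As $\tau\to0$, the ratio at a fixed $z$ tends to $\ell_{\rm S}(z)/(K\ell_{\rm G}(z/K))$, which is unbounded in $z$.

For (iii), write
$$R-1=\sup_{t\ge0}\frac{\ell_{\rm S}(Kt)-K\ell_{\rm G}(t)}{\tau Kt+K\ell_{\rm G}(t)}.$$
Fix $\delta\in(0,1)$, and let $K$ be large. For $t\le1$, the numerator is nonpositive because $K\ell_{\rm G}(1)\ge1/2$. It is also nonpositive for $1\le t\le\sqrt{(4-\delta)\ln K}$, where
$$K\ell_{\rm G}(t)\ge K^{-1+\delta/2-o(1)}\ge\frac1{4K}\ge\ell_{\rm S}(Kt).$$
For larger $t$, the fraction is at most $1/(4\tau K^2t^2)$. At $t=\sqrt{(4+\delta)\ln K}$, it equals $(1-o(1))/(4\tau K^2t^2)$. Letting $\delta\to0$ proves (iii). $\square$

**Proof of Lemma 2.** It suffices to prove the statement with $7\delta$ in place of $\delta$, for $\delta\le1/4$. We first fix the constants.

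Let $h_j$ be the orthonormal Hermite polynomials. Choose a function $\chi$ with $\chi(\tilde\omega)\sim\nu$. It has an expansion $\chi=\sum_{j\ge1}\chi_jh_j$ with $\sum_j\chi_j^2=1$. Choose $D\ge2$ so that $P=\sum_{j\le D}\chi_jh_j$ is within $\delta$ of $\chi$ in Gaussian $L^2$.

There exist $t\ge2$ and $\delta'>0$ with the following property: if the first $t$ moments of a random variable $X$ are within $\delta'$ of those of $\tilde\omega$, then
$$d(X,\tilde\omega)\le\delta\quad\text{and}\quad d(P(X),P(\tilde\omega))\le\delta.\tag{7}$$
Otherwise, there would be a sequence of counterexamples whose moments all converge to those of $\tilde\omega$. By the method of moments, this sequence would converge weakly to $\tilde\omega$. The second moments of $X$ and $P(X)$ would eventually be bounded, so both distances would tend to zero, a contradiction.

Finally, let $\eta>0$ be sufficiently small in terms of $D,t,\delta'$, with $\eta^{1/4}\le\delta$. Given an instance $M$ of Lemma 1, we construct a design in five steps.

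*Step 1: a real quadratic form.* Let $E$ be the real Euclidean space of Hermitian matrices on $\mathbb C^n\otimes\mathbb C^n$, with the trace inner product. Identify $E\otimes E$ with the Hermitian matrices on $(\mathbb C^n)^{\otimes4}$. Let $M_{14}$ act as $M$ on the first and fourth factors. Define a symmetric operator $Q$ on $E\otimes E$ by
$$\langle T,QT\rangle=\operatorname{tr}(M_{14}T^2).$$
Then $0\preceq Q\preceq I$.

If $h(M)\ge1-\eta$, take optimal rank-one matrices $\sigma_1,\sigma_2$ and put $a=\sigma_1\otimes\sigma_2$. This is a unit vector of $E$ with $a^2=a$, so
$$\langle a\otimes a,Q(a\otimes a)\rangle\ge1-\eta.\tag{8}$$

For unit $x,y\in E$, the partial traces of $x^2$ and $y^2$ are positive semidefinite with unit trace. Hence, if $h(M)\le\eta$,
$$\langle x\otimes y,Q(x\otimes y)\rangle\le\eta\|x\|^2\|y\|^2\qquad\forall x,y\in E.\tag{9}$$

*Step 2: spaces of symmetric tensors.* Put $W_1=E$. For $2\le j\le D$, restrict the quadratic form of $Q\otimes I$ to the symmetric tensors in $E^{\otimes j}$. Let $W_j$ be the span of its eigenvectors with eigenvalues above a threshold in $[1-2\sqrt\eta,1-\sqrt\eta]$. Under (8),
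$$\operatorname{dist}(a^{\otimes j},W_j)^2\le\eta/\sqrt\eta\le\delta^2.\tag{10}$$

Under (9), we claim that
$$|\langle T,X\otimes Y\rangle|\le3\eta^{1/4}\tag{11}$$
for all $1\le l<j$ and all unit $T\in W_j$, $X\in E^{\otimes l}$, and $Y\in E^{\otimes(j-l)}$.

To see this, let $Q'$ act as $Q$ on factors $l$ and $l+1$. By the symmetry of $T$, we have $\langle T,(I-Q')T\rangle\le2\sqrt\eta$. Expanding all other factors in an orthonormal basis and applying (9) gives $\langle X\otimes Y,Q'(X\otimes Y)\rangle\le\eta$. Cauchy's inequality for the forms $Q'$ and $I-Q'$ now bounds the left side of (11) by $\sqrt\eta+(2\sqrt\eta)^{1/2}\le3\eta^{1/4}$.

*Step 3: Gaussian polynomials.* For a symmetric tensor $T\in E^{\otimes j}$, let $I_j(T)$ be the associated degree-$j$ Hermite polynomial on $E$. We normalize it so that
$$I_j(x^{\otimes j})(\omega)=h_j(\langle x,\omega\rangle)\quad\text{for unit }x.$$
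Under the standard Gaussian measure on $E$, the maps $I_j$ are linear isometries. Their ranges are mutually orthogonal and consist of mean-zero functions. Put $\mathcal V=\bigoplus_{j=1}^DI_j(W_j)$.

Suppose (9) holds. Write a unit vector of $\mathcal V$ as $F=\sum_j\beta_jI_j(T_j)$, with unit $T_j\in W_j$ and $\sum_j\beta_j^2=1$. The diagram formula (theorem 3.12 of Janson 1997) states that
$$\mathbb E\Big[\prod_{l=1}^rI_{j_l}(T_{j_l})\Big]=\prod_{l=1}^r(j_l!)^{-1/2}\sum_{\mathcal D}\operatorname{val}(\mathcal D).$$
Here, vertex $l$ has $j_l$ legs, and $\mathcal D$ ranges over the perfect matchings of the legs that match no vertex to itself. The number $\operatorname{val}(\mathcal D)$ is the contraction of the tensors along the matching.

In the expansion of $\mathbb E[F^r]$, the diagrams in which each vertex has exactly one neighbor contribute $(r-1)!!$ for even $r$ and zero for odd $r$. This is $\mathbb E[\tilde\omega^r]$.

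Every other diagram has a vertex with two distinct neighbors. Order the vertices so that this vertex lies between those two. View each tensor as a linear map from its legs matched to earlier vertices to its legs matched to later vertices. The contraction is the composition of these maps, tensored with identities. Every map has operator norm at most one, and the distinguished map has norm at most $3\eta^{1/4}$ by (11).

The number of diagrams depends only on $r$ and $D$. Our choice of $\eta$ therefore ensures
$$|\mathbb E[F^r]-\mathbb E[\tilde\omega^r]|\le\delta'\qquad\forall r\le t.\tag{12}$$

*Step 4: a finite sample.* Put $t'=tD$. There is a finitely supported distribution with dyadic probabilities and algebraic atoms whose first $t'$ moments are those of $\tilde\omega$. Indeed, start from the $t'$-point Gauss–Hermite quadrature. The Jacobian of its first $t'$ moments with respect to the atoms is a nonsingular scaled Vandermonde matrix. By the implicit function theorem, a small dyadic perturbation of the weights can be offset by moving the atoms. The new atoms are algebraic because they form a nonsingular solution of a rational polynomial system.

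This distribution is a function of a fixed number of uniform bits. Evaluate a uniformly random polynomial of degree less than $t'$ at $\dim E$ distinct points of a binary field of size $O(\dim E)$. Reading off the required bits produces $t'$-wise independent coordinates with this distribution.

Enumerating the polynomials gives points $\omega_1,\dots,\omega_{S_0}\in E$, with $S_0$ polynomial in $n$. Their empirical average agrees with the Gaussian expectation on every polynomial of degree at most $tD$.

Let $F_1,\dots,F_{d_0}$ be an orthonormal basis of $\mathcal V$, and put $\xi_s^\circ=(F_1(\omega_s),\dots,F_{d_0}(\omega_s))$. These vectors have mean zero and identity covariance. Their standardized projections are exactly the empirical distributions of the unit vectors $F\in\mathcal V$.

If $h(M)\le\eta$, then (12) and (7) place every such distribution within $\delta$ of $\mathcal N(0,1)$.

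If $h(M)\ge1-\eta$, let $T_j$ be the projection of $a^{\otimes j}$ onto $W_j$, and put $F=\sum_{j\le D}\chi_jI_j(T_j)$. By (10), $F$ is within $\delta$ of $P(\langle a,\cdot\rangle)$ in $L^2$, and $1-2\delta\le\|F\|\le1$. Hence $F/\|F\|$ is within $3\delta$ of $P(\langle a,\cdot\rangle)$, also in the empirical $L^2$ norm. The first $t$ empirical moments of $\langle a,\omega_s\rangle$ are exactly normal. By (7) and the choice of $P$, the empirical distribution of $F/\|F\|$ is within $5\delta$ of $\nu$.

*Step 5: rational data.* All dimensions and all magnitudes above are polynomial in $n$. Each threshold in Step 2 can be chosen at inverse-polynomial distance from the spectrum. Standard numerical linear algebra therefore approximates an orthonormal basis of each $W_j$ to any inverse-polynomial accuracy in polynomial time.

After rounding and centering, we obtain rational $\xi_s$ with $\sum_s\xi_s=0$ and $\|\xi_s-\xi_s^\circ\|\le\delta$. Their covariance is at least $(1-\delta)^2I\succeq I/4$. Each standardized projection moves by at most $2\delta$ in $L^2$. The two cases thus hold with tolerance $7\delta$, and Lemma 1 completes the proof. $\square$

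**Proof of Theorem 1.** By (3), we can choose a rational $z\ge0$ and a number $\delta>0$ such that
$$\tau z+\ell_{\rm S}(z)-\delta\ >\ \rho\big(\tau z+K\ell_{\rm G}(z/K)+K\delta\big).\tag{13}$$
Let $\nu$ put probabilities $\frac12(1\mp z/\sqrt{1+z^2})$ on the points $z\pm\sqrt{1+z^2}$. It has mean zero and variance one, and $\mathbb E_\nu[\psi_\tau(X-z)]=\tau z+\ell_{\rm S}(z)$. Take a design from Lemma 2 for this $\nu$ and $\delta$.

Fix an integer $r$ with $r^2-1\ge1/\tau$. Put $S=r^2S_0$ and $\xi_s=0$ for $S_0<s\le S$. Define
$$\hat u_s=(1,\xi_{s,2},\dots,\xi_{s,d_0}),\qquad\hat p_s=p_0+\alpha\xi_{s,1},\qquad\hat v_s=v_0-\beta\xi_{s,1}-r\gamma z\cdot\mathbf 1\{s\le S_0\}.$$
Here, $\beta\ge4rK\gamma$ is rational. The rational numbers $\alpha>0$ and $v_0$ are chosen so that all prices and demands are positive. Let $u=(1,0,\dots,0)$, $\mathcal P=\{p_0\}$, and $\mathcal Q=[0,2v_0]$. Since $\Gamma\succ0$, we have $\Sigma\succ0$.

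Because $\sum_{s\le S_0}\xi_s=0$, the indicator is orthogonal to every coordinate of $\xi$. The least squares price coefficient is therefore $-\beta/\alpha$, and the other nonconstant covariates have coefficient zero. Writing $(\Lambda-\hat\Lambda)x_s=w_0-r\gamma w^\top\xi_s$, we obtain
$$\|\Lambda-\hat\Lambda\|_\Sigma^2=w_0^2+\gamma^2w^\top\Gamma w,\qquad v_s(\Lambda,p_0)=\begin{cases}v_0+r\gamma(w^\top\xi_s-z)&\text{if }s\le S_0\\v_0&\text{if }s>S_0.\end{cases}$$
Within radius $2K\gamma$, we have $\|w\|\le4K$. The price coefficient $-(\beta+r\gamma w_1)/\alpha$ is then nonpositive, so Assumption 1 holds.

For every $\Lambda$ and every cost factor, the order $q=v_0$ is optimal. Indeed, moving $q$ away from $v_0$ by $t$ increases $\sum_{s>S_0}\psi_\tau(v_s-q)$ by at least $(r^2-1)S_0\tau|t|\ge S_0|t|$. It decreases the remaining sum by at most $S_0|t|$, since $\psi_\tau$ is 1-Lipschitz.

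The mean demand is $v_0-\gamma z/r$ for every $\Lambda$. Put
$$Z^\circ=(p_0-c)(v_0-\gamma z/r)-\theta\operatorname{Lip}(p_0),\qquad\Psi(K)=\max_{w^\top\Gamma w\le K^2}\frac1{S_0}\sum_{s\le S_0}\psi_\tau(w^\top\xi_s-z).$$
It follows that
$$Z(\gamma,\theta)=Z^\circ-\frac{g\gamma}r\Psi(1),\qquad Z_\rho(K\gamma,\theta)=Z^\circ-\frac{g\gamma}r\rho\Psi(K).$$

In case (a) of Lemma 2, $\Psi(1)\ge\tau z+\ell_{\rm S}(z)-\delta$. In case (b), convexity places the maximum on the boundary of the ellipsoid, so $\Psi(K)\le\tau z+K\ell_{\rm G}(z/K)+K\delta$.

Let $V$ be the output of a $(\rho,K)$-approximation. In case (a), $r(Z^\circ-V)/(g\gamma)$ is at least the left side of (13). In case (b), it is at most the right side plus $r\zeta/(g\gamma)$. A sufficiently small constant $\zeta$ separates the two cases, contradicting Lemma 2. $\square$

**Proof of Theorem 2.** Write $R=R(\tau,K)$, and set
$$\eta=\Big(\frac{\delta^2\tau^2}{12K}\Big)^2,\qquad k=\Big\lceil\Big(\frac3{\delta^2\eta\tau}\Big)^2\Big\rceil.$$
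By (4), the stated bounds follow once we prove, for each fixed $(p,q)$, that
$$C_1(1)\ \le\ \bar C_k\ \le\ C_{(1+\delta)R}\big((1+\delta)K\big).\tag{14}$$

For the left inequality, take $\|f\|\le1$. Let $Y_\alpha=(1,f)(1,f)^\top$ if $\alpha$ agrees with the indicators $\mathbf 1\{b_i+a_i^\top f>0\}$, and let $Y_\alpha=0$ otherwise. This solution is feasible in (5) and has value $H_1(f)$.

For the right inequality, put $C^*=C_R(K)$ and $M=\max_{\|f\|\le1}\sum_i|a_i^\top f|$. Since $\psi_{\tau_i}(t)\ge\tau|t|$, we have $H_R(f)\ge\lambda^\top f$ and $H_R(f)+H_R(-f)\ge2\tau\sum_i|a_i^\top f|$. Consequently,
$$\|\lambda\|\le C^*\quad\text{and}\quad M\le C^*/\tau.\tag{15}$$
Take an optimal solution of (5).

*Step 1: conditioning.* If $\alpha$ already assigns $i$, interpret $Y_{\alpha,i\to j}$ as $Y_\alpha$ when the assigned value is $j$, and as zero otherwise. Note that $t_\alpha=0$ implies $Y_\alpha=0$. For $t_\alpha>0$, define
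$$\mu_\alpha=y_\alpha/t_\alpha,\qquad\Gamma_\alpha=X_\alpha/t_\alpha-\mu_\alpha\mu_\alpha^\top.$$
Then $\Gamma_\alpha\succeq0$ and $\|\mu_\alpha\|^2+\operatorname{tr}\Gamma_\alpha\le1$. If also $|\alpha|<k$, define
$$m_{\alpha i}=\frac{t_{\alpha,i\to1}}{t_\alpha},\qquad e_{\alpha i}=\frac{y_{\alpha,i\to1}}{t_\alpha}-m_{\alpha i}\mu_\alpha,\qquad d_\alpha=\max_i\|e_{\alpha i}\|,$$
and
$$h_\alpha=\lambda^\top\mu_\alpha+\sum_i\big((m_{\alpha i}-\tau_i)(b_i+a_i^\top\mu_\alpha)+a_i^\top e_{\alpha i}\big).$$

Write $m=m_{\alpha i}$. If $m\in\{0,1\}$, then $e_{\alpha i}=0$. Otherwise, let $\mu_0,\mu_1$ and $\Gamma_0,\Gamma_1$ belong to the two extensions of $\alpha$ at $i$. The consistency constraint in (5) gives
$$e_{\alpha i}=m(1-m)(\mu_1-\mu_0),\qquad\Gamma_\alpha=m\Gamma_1+(1-m)\Gamma_0+m(1-m)(\mu_1-\mu_0)(\mu_1-\mu_0)^\top.$$
Thus, in all cases,
$$e_{\alpha i}e_{\alpha i}^\top\preceq m_{\alpha i}(1-m_{\alpha i})\Gamma_\alpha.\tag{16}$$
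For $0<m<1$, we also have
$$m\|\mu_1\|^2+(1-m)\|\mu_0\|^2-\|\mu_\alpha\|^2=\frac{\|e_{\alpha i}\|^2}{m(1-m)}\ge4\|e_{\alpha i}\|^2.\tag{17}$$

Let $\mathcal T_0=\{\emptyset\}$. For $j<k$, obtain $\mathcal T_{j+1}$ by replacing each $\alpha\in\mathcal T_j$ that has $d_\alpha>0$ with its two extensions at an index attaining $d_\alpha$. By induction and the consistency constraints, for every $j<k$,
$$Y_\emptyset=\sum_{\alpha\in\mathcal T_j}Y_\alpha,\qquad Y_{i\to1}=\sum_{\alpha\in\mathcal T_j}Y_{\alpha,i\to1}.$$
Hence the weights $t_\alpha$ sum to one over $\mathcal T_j$, and $\bar C_k=\sum_{\alpha\in\mathcal T_j}t_\alpha h_\alpha$.

The potential $\sum_{\alpha\in\mathcal T_j}t_\alpha\|\mu_\alpha\|^2$ lies in $[0,1]$ for all $j\le k$. By (17), it increases by at least $4\sum_{\alpha\in\mathcal T_j}t_\alpha d_\alpha^2$ at step $j$. Therefore, some $j<k$ satisfies
$$\sum_{\alpha\in\mathcal T_j}t_\alpha d_\alpha\le\frac1{2\sqrt k}.\tag{18}$$

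*Step 2: comparison with Scarf's cost.* Fix $\alpha$ in this $\mathcal T_j$, and drop the subscript from $\mu$, $\Gamma$, $m_i$, and $e_i$. Let $w_1,\dots,w_L$ be the orthonormal eigenvectors of $\Gamma$ with eigenvalues above $\eta$, and let $\Pi$ project onto their span. Since $L\le1/\eta$,
$$\sum_ia_i^\top\Pi e_i=\sum_{l\le L}\sum_i(a_i^\top w_l)(w_l^\top e_i)\le\frac{d_\alpha M}\eta.\tag{19}$$

Put $\Gamma'=(I-\Pi)\Gamma(I-\Pi)$, $\sigma_i=(a_i^\top\Gamma'a_i)^{1/2}$, and $\beta_i=b_i+a_i^\top\mu$. By (16),
$$
\begin{aligned}
(m_i-\tau_i)\beta_i+a_i^\top(I-\Pi)e_i&\le\max_{m\in[0,1]}\big\{(m-\tau_i)\beta_i+\sigma_i\sqrt{m(1-m)}\big\}\\
&=\psi_{\tau_i}(\beta_i)+\sigma_i\ell_{\rm S}(|\beta_i|/\sigma_i)\\
&\le R\Big(\psi_{\tau_i}(\beta_i)+K\sigma_i\ell_{\rm G}\big(|\beta_i|/(K\sigma_i)\big)\Big)\\
&=R\,\mathbb E[\psi_{\tau_i}(\beta_i+K\sigma_i\tilde\omega)].
\end{aligned}
$$
Here, the second inequality uses (3), $R\ge1$, and $\psi_{\tau_i}(\beta_i)\ge\tau|\beta_i|$. Terms multiplied by $\sigma_i$ are read as zero when $\sigma_i=0$.

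Let $\tilde f\sim\mathcal N(\mu,K^2\Gamma')$. Summing over $i$ and using (19), we obtain
$$h_\alpha\le\mathbb E[H_R(\tilde f)]+\frac{d_\alpha M}\eta.\tag{20}$$

*Step 3: returning to the ellipsoid.* We have $\mathbb E\|\tilde f\|^2\le K^2$. Since $\Gamma'\preceq\eta I$,
$$\operatorname{Var}(\|\tilde f\|^2)=4K^2\mu^\top\Gamma'\mu+2K^4\operatorname{tr}(\Gamma'^2)\le4K^4\eta.$$
The expected distance from $\tilde f$ to the ball of radius $K$ therefore satisfies
$$\mathbb E[(\|\tilde f\|-K)^+]\le\frac{\mathbb E[(\|\tilde f\|^2-K^2)^+]}{2K}\le K\sqrt\eta.$$

The function $H_R$ is Lipschitz with constant $\|\lambda\|+RM$. By (15) and Proposition 2(i), this constant is at most $2C^*/\tau^2$. Hence $\mathbb E[H_R(\tilde f)]\le(1+2K\sqrt\eta/\tau^2)C^*$. Averaging (20) over $\alpha$ and using (18) gives
$$\bar C_k\le\Big(1+\frac{2K\sqrt\eta}{\tau^2}+\frac1{2\sqrt k\,\eta\tau}\Big)C^*\le\Big(1+\frac{\delta^2}3\Big)C^*.\tag{21}$$

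*Step 4: absorbing the error.* Let $f^*$ attain $C^*$, and let $C'$ be the right side of (14). Evaluating at zero gives
$$C'\ge(1+\delta)H_R(0).$$
Evaluating at $(1+\delta)f^*$ and using the convexity of $H_R$ gives
$$C'\ge H_R((1+\delta)f^*)\ge(1+\delta)C^*-\delta H_R(0).$$
Combine these inequalities with weights $\delta/(1+2\delta)$ and $(1+\delta)/(1+2\delta)$. The result is
$$C'\ge\frac{(1+\delta)^2}{1+2\delta}C^*\ge\Big(1+\frac{\delta^2}3\Big)C^*.$$
Together with (21), this proves (14).

*Step 5: tractability.* The feasible set of (5) does not depend on $(p,q)$. For each feasible solution, $\|y_\emptyset\|\le1$, so the price block of $\hat\Lambda+\Delta(y_\emptyset)$ is negative semidefinite by Assumption 1. Hence $m_0-\lambda^\top y_\emptyset$ is concave in $p$. The remaining terms in the objective of (5) are affine in $(p,q)$. The objective of (6) is thus a minimum of concave functions.

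For fixed $k$, problem (5) has polynomial size and a bounded feasible set. An explicit strictly feasible point is $Y_\alpha=2^{-|\alpha|}\operatorname{diag}(1,I/(2\dim f))$. In the original coordinates of $\Lambda$, all data of (5) are rational. The objective of (6) and an approximate supergradient can therefore be computed to any accuracy in polynomial time. The ellipsoid method (Grötschel et al. 1988) then solves (6) to any given tolerance. Subtracting the evaluation error keeps the reported value safe. $\square$

**Proof of Corollary 1.** The negative statement is Theorem 1. For the positive statement, Proposition 2(i) lets us choose $\delta\in(0,1]$ so that $K'=K/(1+\delta)\ge1$ and $(1+\delta)R(\tau,K')\le\rho$. Assumption 1 for $K$ implies Assumption 1 for $K'$. Since $Z_\rho$ is nonincreasing in $\rho$, Theorem 2 applied with $K'$ gives the claim. $\square$

## References

Ardestani-Jaafari, Amir, Erick Delage. 2016. Robust optimization of sums of piecewise linear functions with application to inventory problems. *Operations Research* **64**(2) 474–494.

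Barak, Boaz, Fernando Brandão, Aram Harrow, Jonathan Kelner, David Steurer, Yuan Zhou. 2012. Hypercontractivity, sum-of-squares proofs, and their applications. *Proceedings of STOC*. arXiv:1205.4484.

Barak, Boaz, Pravesh Kothari, David Steurer. 2017. Quantum entanglement, sum of squares, and the log rank conjecture. *Proceedings of STOC*. arXiv:1701.06321.

Barak, Boaz, Prasad Raghavendra, David Steurer. 2011. Rounding semidefinite programming hierarchies via global correlation. *Proceedings of FOCS*.

Ben-Tal, Aharon, Arkadi Nemirovski. 2002. On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM Journal on Optimization* **12**(3) 811–833.

Briët, Jop, Oded Regev, Rishi Saket. 2017. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing* **13**. arXiv:1412.4413.

De, Anindya, Rocco Servedio. 2014. Efficient deterministic approximate counting for low-degree polynomial threshold functions. *Proceedings of STOC*.

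Gorissen, Bram, Dick den Hertog. 2013. Robust counterparts of inequalities containing sums of maxima of linear functions. *European Journal of Operational Research* **227**(1) 30–43.

Grötschel, Martin, László Lovász, Alexander Schrijver. 1988. *Geometric algorithms and combinatorial optimization*. Springer.

Harrow, Aram, Ashley Montanaro. 2013. Testing product states, quantum Merlin-Arthur games and tensor optimization. *Journal of the ACM* **60**(1). arXiv:1001.0017.

Hopkins, Samuel, Jerry Li. 2019. How hard is robust mean estimation? *Proceedings of COLT*. arXiv:1903.07870.

Impagliazzo, Russell, Ramamohan Paturi. 2001. On the complexity of $k$-SAT. *Journal of Computer and System Sciences* **62**(2) 367–375.

Janson, Svante. 1997. *Gaussian Hilbert spaces*. Cambridge University Press.

Kannan, Rohit, Güzin Bayraksan, James Luedtke. 2024. Residuals-based distributionally robust optimization with covariate information. *Mathematical Programming* **207** 369–425.

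MIPCRO. *Managing inventory and pricing with contextual robust optimization*. Online appendix.

Mohajerin Esfahani, Peyman, Daniel Kuhn. 2018. Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations. *Mathematical Programming* **171** 115–166.

Nesterov, Yurii. 1998. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software* **9** 141–160.

Nualart, David, Giovanni Peccati. 2005. Central limit theorems for sequences of multiple stochastic integrals. *Annals of Probability* **33**(1) 177–193.

Raghavendra, Prasad, Ning Tan. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proceedings of SODA*.

Scarf, Herbert. 1958. A min-max solution of an inventory problem. *Studies in the mathematical theory of inventory and production*. Stanford University Press, 201–209.

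Sherali, Hanif, Warren Adams. 1990. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics* **3**(3) 411–430.

Sim, Melvyn, Qinshen Tang, Minglong Zhou, Taozeng Zhu. 2025. The analytics of robust satisficing: Predict, optimize, satisfice, then fortify. *Operations Research* **73**(5) 2708–2728.
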